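# A Short Convergence Proof for the Self-Updating Process with a Decreasing Proximity Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-updating process of Chen and Shiu clusters finitely many points by repeatedly replacing each one with a weighted average of all of them. Their main theorem says that every point converges when the weights are given by a nonnegative, decreasing function of distance that is positive at zero. We give a short, self-contained proof. It rests on one observation: a certain polytope of row vectors is preserved by the averaging matrices, even after a bounded perturbation. This bounds the total distance travelled by the points. The proof neither follows convex hulls nor sorts the points, and it needs no continuity of the proximity function and no lower bound on its positive values.

KEY WORDS: clustering, self-updating process, blurring mean shift, convergence.

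## 1. Introduction

The self-updating process (SUP) of Chen and Shiu (2007) lets data points move toward their neighbors, and places points with a common limit in one cluster. The same iteration is known as blurring mean shift (Cheng, 1995). The clusters are defined only if the limits exist, so convergence is the basic theoretical question. Earlier proofs fall into two types.

Proofs of the first type use the geometry or the form of the proximity function. Chen and Shiu (2007) and Chen (2015) study the vertices of the limiting convex hull and then work inward, layer by layer. This requires control of exchanges between points near a vertex, and of the accumulated influence of outer layers on inner ones. Yamasaki and Tanaka (2024) use an objective function, together with further assumptions such as a Łojasiewicz inequality.

Proofs of the second type treat the iteration as a product of stochastic matrices. The full theorem follows from Touri and Nedić (2011), Bolouki and Malhamé (2012), Touri and Langbort (2014), or Brossard and Leuridan (2016). The shortest earlier route we know is that of Bolouki and Malhamé, also followed by Touri and Langbort. It sorts the points at each time and then takes three steps.

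1. Because the order can change, it establishes a balance inequality between any two index sets of equal size.
2. It shows that certain geometrically weighted sums of the sorted values are monotone, so that the sorted values converge.
3. By a separate argument, it rules out points that switch forever between different limiting values.

Brossard and Leuridan, who also prove that the trajectories have finite length, handle changes of order through the cycles of the sorting permutation.

In this paper we replace these steps with one invariance property of a polytope, in which the positions of the points do not appear. No ordering has to be tracked, and a single telescoping sum gives the convergence of each individual point.

Several ingredients have predecessors. Our potential function is a geometrically weighted sum of sorted values written in dual form. Such sums appear in Chazelle (2011), Bolouki and Malhamé (2012) and Hendrickx and Tsitsiklis (2013). Touri and Nedić (2011) let the matrices act on row vectors and bound those vectors from below. Following Lorenz (2005), they also pay a constant factor each time an index set grows. Obtaining a Lyapunov function from an invariant convex set is a standard device. Our contribution is Lemma 1, whose perturbation term yields the length of each step directly. We have not seen this argument elsewhere.

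Section 2 recalls the algorithm and writes it in matrix form. Section 3 contains the proof. Section 4 applies the argument to variants of the algorithm, and Section 5 concludes.

## 2. Algorithm

Given $X_1^{(0)},\dots,X_N^{(0)}\in\mathbb R^p$, the process is

$$X_i^{(t+1)}=\frac{\sum_{j=1}^N f(X_i^{(t)},X_j^{(t)})\,X_j^{(t)}}{\sum_{j=1}^N f(X_i^{(t)},X_j^{(t)})}. \tag{1}$$

Chen and Shiu impose three conditions on the proximity function $f$.

- **(F1)** The value $f(u,v)$ is determined by the distance $\|u-v\|$.
- **(F2)** The values of $f$ lie in $[0,1]$, and the value 1 can occur only for $u=v$.
- **(F3)** As a function of the distance, $f$ is decreasing, not necessarily strictly.

By (F1) and (F3), $\alpha=f(u,u)$ does not depend on $u$ and is the largest value of $f$. Formula (1) is defined only if $\alpha>0$, which we therefore assume throughout. Usually $\alpha=1$.

At a fixed time $t$, put $w_{ij}=f(X_i^{(t)},X_j^{(t)})/\alpha$. Then

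$$w_{ij}=w_{ji},\qquad 0\le w_{ij}\le 1,\qquad w_{ii}=1. \tag{2}$$

Choose one of the $p$ coordinates, and let the column vector $x^{(t)}\in\mathbb R^N$ list that coordinate of the $N$ points. Then (1) reads $x^{(t+1)}=Ax^{(t)}$, where

$$A=(w_{ij}/d_i),\qquad d_i=\sum_{j=1}^N w_{ij}. \tag{3}$$

We call any matrix obtained from (2) and (3) an *update matrix*. It is nonnegative and its rows sum to 1. In general it changes with $t$.

**Example 1.** Let $f(u,v)=1$ for $u=v$ and $f(u,v)=1/2$ otherwise. One step takes the points $(0,1,1,38)$ on the line to $(8,7,7,15.6)$. Thus a proof can rely on neither the mean nor the order of the points being preserved.

## 3. Convergence

Put $K=3N$. For a vector $c\in\mathbb R^N$ and a set $S\subseteq\{1,\dots,N\}$, write $c(S)=\sum_{i\in S}c_i$. We think of $c(S)$ as the mass of $S$.

**Definition 1.** *Let $P$ be the set of row vectors $c\in\mathbb R^N$ of total mass $K^N$ such that*

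$$c(S)\ge K^{|S|}\quad\text{for every nonempty } S.$$

*For a column vector $x\in\mathbb R^N$, let $V(x)=\max_{c\in P}cx$.*

The vectors in $P$ have entries between $K$ and $K^N$, and $P$ contains the constant vector with entries $K^N/N\ge K^{N-1}$. So $P$ is compact and nonempty, and $V$ is well defined.

The idea of the first lemma is as follows. A set can lose mass only if some index outside it is light. In that case the set already holds a fixed share of the mass required of a larger set, so it can afford the loss.

**Lemma 1.** *Let $A$ be an update matrix, let $c\in P$, and let $e\in[-1,1]^N$ be a row vector. Then*

$$c'=(c+e)A-e\in P.$$

*Proof.* Put $b_i=(c_i+e_i)/d_i>0$. By (2) and (3),

$$c'_j=\sum_i w_{ij}b_i-e_j\ \ge\ b_j-1,\qquad c_j=\sum_i w_{ij}b_j-e_j\ \le\ Nb_j+1. \tag{4}$$

Subtract the two identities and sum over $j$ in a nonempty set $S$. The terms with $i\in S$ cancel by symmetry, leaving

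$$c'(S)-c(S)=\sum_{j\in S}\sum_{i\notin S}w_{ij}(b_i-b_j). \tag{5}$$

In particular, $c'$ and $c$ have the same total mass.

It remains to show that $c'(S)\ge K^{|S|}$. This is clear if $c'(S)\ge c(S)$. Otherwise (5) provides $i\notin S$ and $j\in S$ with $b_i<b_j\le b(S)$. The second inequality in (4) then gives

$$K^{|S|+1}\le c(S\cup\{i\})\le 2N\,b(S)+N.$$

Divide by $N$, and use the first inequality in (4) together with $2N+1\le K^{|S|}$:

$$3K^{|S|}\le 2b(S)+1\le 2c'(S)+2N+1\le 2c'(S)+K^{|S|}.$$

Hence $c'(S)\ge K^{|S|}$. □

**Lemma 2.** *For every update matrix $A$ and every $x\in\mathbb R^N$,*

$$\|Ax-x\|_1\le V(x)-V(Ax).$$

*Proof.* Choose $c\in P$ with $cAx=V(Ax)$, and let $e$ list the signs of the entries of $Ax-x$. With $c'\in P$ as in Lemma 1,

$$V(x)\ge c'x=cAx+e(Ax-x)=V(Ax)+\|Ax-x\|_1. \qquad\square$$

We now obtain the theorem of Chen and Shiu, with a bound on the distance travelled.

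**Theorem 1.** *Let $f$ satisfy (F1)–(F3), with $f(u,u)>0$ so that (1) is defined. Then for all initial points and every $i$, the sequence $X_i^{(t)}$ converges. Moreover, in any coordinate whose initial values span an interval of length $R$,*

$$\sum_{t=0}^\infty\|x^{(t+1)}-x^{(t)}\|_1\le(3N)^N R. \tag{6}$$

*Proof.* Fix a coordinate. Update matrices fix constant vectors, so after subtracting a constant we may assume that $x^{(0)}\in[0,R]^N$. Every $x^{(t)}$ is then nonnegative, and so is $V(x^{(t)})$. By Lemma 2, for every $T$,

$$\sum_{t=0}^{T-1}\|x^{(t+1)}-x^{(t)}\|_1\le V(x^{(0)})-V(x^{(T)})\le K^NR.$$

This proves (6). Hence $x^{(t)}$ is a Cauchy sequence, and every coordinate of every point converges. □

## 4. Application

Nothing in this section is needed for Theorem 1.

The proof used $f$ only through (2), and $P$ does not depend on the weights. Convergence and the bound (6) therefore hold for every symmetric $f$ with $0\le f(u,v)\le f(u,u)=1$, even if $f$ is changed at every step. This covers the $\ell^1$ distance that Chen and Shiu use for image segmentation, and the time-varying temperature of Shiu and Chen (2012).

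The shortness of the proof does not depend on exact symmetry. The same argument handles the balanced matrices for which Touri and Nedić (2011) and Bolouki and Malhamé (2012) proved convergence.

**Proposition 1.** *Fix $0<\gamma\le1$ and $\rho\ge1$. Let $x^{(t+1)}=A^{(t)}x^{(t)}$, where each $A^{(t)}=(a_{ij})$ is a nonnegative $N\times N$ matrix with row sums 1 such that, for all $i$ and all $S$,*

$$a_{ii}\ge\gamma,\qquad \sum_{j\in S}\sum_{k\notin S}a_{jk}\le\rho\sum_{j\in S}\sum_{k\notin S}a_{kj}.$$

*Then $x^{(t)}$ converges, and (6) holds with $3N$ replaced by $K=2\max(M,N)$, where $M=(1+\rho)/\gamma$.*

*Proof.* Define $P$ with this $K$. Only Lemma 1 needs to be checked again. Put $u=c+e$, which has positive entries. For nonempty $S$,

$$c'(S)\ge\gamma u(S)-N,\qquad c'(S)-c(S)=\sum_{j\in S}\sum_{i\notin S}(u_ia_{ij}-u_ja_{ji}).$$

So the total mass is unchanged. If $u_i\ge\rho u(S)$ for all $i\notin S$, the double sum is nonnegative by the balance condition. Otherwise, take $i\notin S$ with $u_i<\rho u(S)$. Then

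$$K^{|S|+1}\le c(S\cup\{i\})\le(1+\rho)u(S)+N\le M\bigl(c'(S)+2N\bigr),$$

so $c'(S)\ge2K^{|S|}-2N\ge K^{|S|}$. The proofs of Lemma 2 and Theorem 1 now apply unchanged. □

For instance, Chen (2015) gives point $j$ a fixed weight $m_j>0$, so that $a_{ij}=w_{ij}m_j/\sum_k w_{ik}m_k$. With $\mu=\max_j m_j/\min_j m_j$, we have $w_{ij}/(N\mu)\le a_{ij}\le\mu w_{ij}$. Proposition 1 applies with $\gamma=1/(N\mu)$ and $\rho=N\mu^2$, so this weighted process also converges.

## 5. Conclusion

Under the conditions of Chen and Shiu, SUP converges for two reasons: influence is mutual, and each point keeps at least a fixed share of the weight in its own update. Lemma 1 turns these two facts into a potential that falls at each step by at least the distance moved.

The constant $(3N)^N$ is uniform over all admissible proximity functions, and we have not tried to optimize it. It bounds the length of the trajectories, and does not estimate the number of iterations needed in practice.
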